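# On the Universality and Hardness of Tuning Classification Calibrated Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock and Nielsen (2008) made the surrogate an input of the learning algorithm, and asked how to tune it to the data. We study the worst case of this problem for strictly convex, differentiable, calibrated losses on $\mathbb R$, each minimized exactly and without regularization over linear separators. We first show that rescaling and continuity are the only constraints on how the classifier depends on the loss. On a compact family of losses, any continuous, rescaling-invariant assignment of classifiers to losses is uniformly approximated by the minimizers on a single sample with auxiliary features. We then prove a dichotomy for compact path-connected families. Either all members are rescalings of one loss, or it is NP-hard, on samples with weights written in binary, to tell whether the best member has risk at most $\epsilon$ or at least $1-\epsilon$. In the second case, competing with the best member takes as many examples, up to a constant factor, as learning the whole separator. For losses with uniformly polynomial decay, one tuning parameter encodes exact 0/1 risk minimization on unweighted samples. For the family of all balanced convex losses, hardness persists under ridge regularization and polynomially bounded data.

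## 1 Introduction

Convex surrogates are used because the 0/1 risk is hard to minimize. Over all measurable classifiers, every calibrated surrogate leads to the Bayes rule [2]. Over linear separators, different surrogates lead to different classifiers. Nock and Nielsen [17] gave one algorithm, ULS, for all strictly convex differentiable calibrated surrogates. Their best experimental variant, $F^*$, ran ULS on each loss of a *bag* and kept the output with the fewest mistakes. They closed with the *surrogate tuning problem*: choose the loss from the data so as to reduce the true risk.

Reid and Williamson [18] took up this problem in their discussion of whether a best surrogate exists, and suggested searching low-dimensional families of losses. Other work bounds the worst case of each fixed loss [3, 15], learns the link function of a well-specified model [11], or competes with many losses in their own surrogate risks [9]. These results do not describe the function that a tuner has to optimize, which maps a loss to the 0/1 risk of its minimizer.

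In this paper we describe that function, for exact unregularized minimizers. On a compact bag it is, up to arbitrarily small error, *any* continuous function that is invariant under rescaling of the loss. With auxiliary features, the same holds for the classifier itself (Theorem 1). The reason is that a suitable sample turns surrogate minimization into a circuit, which reads the loss and computes with it.

This yields a dichotomy for compact path-connected bags. Tuning either changes nothing, or is NP-hard to approximate on weighted samples and statistically as costly as learning every coefficient (Theorem 2). No smoothness beyond differentiability is assumed, nor any computability of the losses. Of the two parametric families in [17], one falls on each side. For polynomially decaying losses, tuning a single parameter contains the 0/1 minimization problem that surrogates were meant to avoid (Theorem 3). For the bag of all balanced convex losses, regularization does not remove the hardness (Theorem 4).

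The closest earlier results concern particular piecewise linear or quadratic programs. Regularization paths of the SVM and the Lasso can have exponentially many pieces [8, 16], and bilevel linear programming is NP-hard with one upper-level variable [21]. Theorem 2 covers every nontrivial path of losses, including paths arbitrarily close to the squared loss. Theorem 1 is in the spirit of the "anything can happen" theorems for excess demand [5] and for voting rules [20]. Borrowed techniques are credited where they are used.

Section 2 fixes notation. Section 3 builds gates out of surrogates. Sections 4 and 5 prove universality and the dichotomy, and Section 6 treats unit weights, balanced losses and regularization.

## 2 Preliminary definitions

Given features $h_1,\dots,h_T$, an example $(\boldsymbol o,y^*)$ with $y^*\in\{-1,+1\}$ is represented by the vector $\boldsymbol z\doteq y^*(h_1(\boldsymbol o),\dots,h_T(\boldsymbol o))$. Its *margin* under a linear separator $\boldsymbol\alpha\in\mathbb R^T$ is $\langle\boldsymbol\alpha,\boldsymbol z\rangle$. We often specify an example by writing its margin as a linear form in $\boldsymbol\alpha$.

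A *sample* $\mathcal S$ is a finite list of examples $\boldsymbol z_i$ with weights $p_i>0$. Integer weights are multiplicities, and normalized weights define a distribution. The surrogate risk and the 0/1 risk are

$$R_\psi(\boldsymbol\alpha)\doteq\sum_ip_i\,\psi(\langle\boldsymbol\alpha,\boldsymbol z_i\rangle),\qquad \mathrm{err}(\boldsymbol\alpha)\doteq\frac{\sum_ip_i\,1_{\langle\boldsymbol\alpha,\boldsymbol z_i\rangle\le0}}{\sum_ip_i}.$$

**Definition 1** *A strictly convex loss (SCL) is a strictly convex differentiable function $\psi:\mathbb R\to\mathbb R_+$ with $\psi'(0)<0$. Two SCLs are equivalent, $\psi\sim\chi$, if $\chi(x)=c\psi(kx)+c'$ for some $c,k>0$ and $c'\in\mathbb R$.*

These are the losses accepted by ULS. Equivalent losses have the same minimizers up to a positive factor, and so yield the same classifiers. All quadratic SCLs are equivalent.

A *bag* $\mathcal B$ is a set of SCLs, with the topology of locally uniform convergence. A function on $\mathcal B$ is *invariant* if it takes equal values on equivalent losses.

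**Definition 2** *The tuned risk of $\mathcal B$ on $\mathcal S$ is the least value of $\mathrm{err}(\boldsymbol\alpha)$ over all $\boldsymbol\alpha$ that minimize $R_\psi$ for some $\psi\in\mathcal B$ (and $1$ if there is no such $\boldsymbol\alpha$).*

A sample is *enclosing* if every $\boldsymbol\alpha\ne\boldsymbol0$ gives some example a negative margin. Then $R_\psi$ is strictly convex and coercive, so it has a unique minimizer. All the samples that our constructions output are enclosing.

We use three standard facts.

- If finite convex functions on $\mathbb R^n$ converge pointwise to a finite function with a unique minimizer, then their minimizers converge to it. Hence the minimizer on an enclosing sample is continuous in $\psi$.
- The map $(\psi,x)\mapsto\psi'(x)$ is continuous [19, Theorem 25.7].
- (Poincaré–Miranda [13].) A continuous map from a box of $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$-th component is positive on one of the two faces orthogonal to axis $i$ and negative on the other.

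An *extension* of a sample $\mathcal S_0$ is obtained by multiplying its weights by a common factor, adding features that vanish on $\mathcal S_0$, and adding examples. A list of examples is *$\nu$-light* if $\max_i\|\boldsymbol z_i\|_1\le\nu$ and $\sum_ip_i\|\boldsymbol z_i\|_1\le\nu$. Scaling down its vectors makes any list light without changing its weight. Scaling *all* the vectors of a sample by one positive factor only rescales its minimizers.

## 3 Surrogates and gates

Let $a_\psi$ minimize $2\psi(a)+\psi(-a)$. It is positive because $\psi'(0)<0$, and it is continuous in $\psi$. Put $\bar\psi(x)\doteq\psi(a_\psi x)$. Then $\psi\sim\chi$ iff $\bar\chi=c\bar\psi+c'$ for some $c>0$ and $c'$.

**Definition 3** *A gate $G$ with arguments $\boldsymbol u\in\mathbb R^k$, $k\ge0$, consists of finitely many weights $p_j>0$, nonzero reals $r_j$ among which both signs occur, and affine functions $\ell_j$. Its value is*

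$$G(\psi,\boldsymbol u)\doteq\arg\min_{y\in\mathbb R}\sum_jp_j\,\bar\psi\big(r_jy+\ell_j(\boldsymbol u)\big).\tag{1}$$

*A circuit is a sequence of gates whose arguments are inputs or values of earlier gates. Its output is the value of the last gate. A $\delta$-run at $\psi$ is a sequence $y_1,y_2,\dots$ in which each $y_i$ is within $\delta$ of the value of gate $i$, evaluated on the inputs and on $y_1,\dots,y_{i-1}$.*

The value (1) is invariant. It is jointly continuous in $\psi$, $\boldsymbol u$ and the coefficients of the gate. By induction on the gates, the $\delta$-runs of a fixed circuit therefore converge to its exact run as $\delta\to0$, uniformly on compact sets of losses and inputs.

The gate with objective $\bar\psi(y-\ell)+\bar\psi(\ell-y)$ has value $\ell$, so circuits can form affine combinations. The next Lemma shows that gates can also read the loss and act nonlinearly.

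**Lemma 1** *(i) If $\psi\not\sim\chi$, some gate without arguments takes different values at $\psi$ and $\chi$.*

*(ii) For $c\in\mathbb R$, let*

$$\sigma_c(\psi,x)\doteq\arg\min_y\ \big\{\bar\psi(c+x+y)+\bar\psi(c-x+y)+2\bar\psi(c-y)\big\}.$$

*If $\psi$ is not quadratic, then $\sigma_c(\psi,\cdot)$ is not affine for some $c$.*

**Proof:** (i) Fix $x$, and choose $p,q>0$ with $q-p=\bar\psi'(x)/\bar\psi'(0)$. The gate with objective $\bar\psi(y+x)+p\bar\psi(y)+q\bar\psi(-y)$ has value $0$ at $\psi$. If it also has value $0$ at $\chi$, then $\bar\chi'(x)/\bar\chi'(0)=\bar\psi'(x)/\bar\psi'(0)$. If this holds for every $x$, then $\psi\sim\chi$.

(ii) The function $\sigma_c(\psi,\cdot)$ is even and vanishes at $0$. If it is affine, it vanishes identically, and so $\bar\psi'(c+x)+\bar\psi'(c-x)=2\bar\psi'(c)$ for all $x$. If this holds for every $c$, the continuous function $\bar\psi'$ is affine. $\square$

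The nonlinearity $\sigma_c$ changes with the loss, whereas we need one circuit that works for the whole bag. We obtain it by constructing an algebra of functions of the loss and the input together. The smoothing step comes from [14], and the extraction of squares by second differences is used in [12].

**Lemma 2** *Let $\mathcal B$ be a compact bag and $\mathcal U\subset\mathbb R^k$ a compact set, $k\ge0$. Let $f:\mathcal B\times\mathcal U\to\mathbb R$ be continuous, invariant in $\psi$, and independent of $\boldsymbol u$ when $\psi$ is quadratic. Then $f$ is a uniform limit of outputs of circuits with rational coefficients.*

**Proof:** By continuity we may allow real coefficients. Let $\mathcal A$ be the uniform closure of the set of circuit outputs. It is a linear space containing the constants, the coordinates of $\boldsymbol u$, and all gates without arguments. By uniform continuity, $g\in\mathcal A$ implies $\sigma_c(\psi,g-s)\in\mathcal A$ for all reals $c,s$.

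For a smooth compactly supported function $\rho$, put

$$\tau(\psi,x)\doteq\int\sigma_c(\psi,x-s)\rho(s)\,ds,\qquad \kappa(\psi)\doteq\partial_x^2\tau(\psi,0)=\int\sigma_c(\psi,-s)\rho''(s)\,ds.$$

Riemann sums show that $\tau(\psi,g)\in\mathcal A$ for $g\in\mathcal A$. The derivative $\partial_x^3\tau$ is bounded for $\psi\in\mathcal B$ and bounded $x$. Hence

$$\frac{\tau(\psi,tg)+\tau(\psi,-tg)-2\tau(\psi,0)}{t^2}\longrightarrow\kappa g^2\quad\text{uniformly as }t\to0.$$

By polarization,

$$\kappa gh\in\mathcal A\qquad\text{for all }g,h\in\mathcal A.\tag{2}$$

Let $\mathcal I$ be the linear span of the functions $\kappa g$, over all $c$, $\rho$ and $g\in\mathcal A$. Taking $h=1$ in (2) gives $\mathcal I\subseteq\mathcal A$. Also $(\kappa_1g)(\kappa_2h)=\kappa_1\cdot(\kappa_2gh)\in\mathcal I$. So $\mathbb R+\mathcal I$ is a unital algebra contained in $\mathcal A$.

Take two points $(\psi,\boldsymbol u)$ and $(\chi,\boldsymbol v)$ such that $\psi$ is not quadratic, and either $\psi\not\sim\chi$ or $\boldsymbol u\ne\boldsymbol v$. Some $g\in\mathcal A$ separates them: a coordinate, or a gate from Lemma 1(i). By Lemma 1(ii), some $\sigma_c(\psi,\cdot)$ has a nonzero distributional second derivative, so some $\kappa$ satisfies $\kappa(\psi)\ne0$. Then one of $\kappa$ and $\kappa g$ separates the two points.

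Thus two points that $\mathbb R+\mathcal I$ does not separate have equivalent losses and equal inputs, or else both have quadratic losses. In either case $f$ takes equal values at them. The Stone–Weierstrass theorem puts $f$ in the closure of $\mathbb R+\mathcal I$. $\square$

## 4 Any classifier for any surrogate

A circuit performs its minimizations one after another, while a learner performs a single joint minimization. Geometrically decreasing weights reconcile the two, as in energy-based networks with weak feedback [23].

---

**Construction 1:** the sample $\mathcal S(C,\theta)$

**Input:** a circuit $C$ with $n$ gates and no inputs; $\theta\in(0,1)$.

1. Create $n+1$ features, with coefficients $(a,\alpha_1,\dots,\alpha_n)$.
2. Add an example of margin $a$ and weight $2$, and one of margin $-a$ and weight $1$.
3. For each term $(p_j,r_j,\ell_j)$ of gate $i$, add an example of weight $\theta^ip_j$ whose margin is the linear form $r_j\alpha_i+a\,\ell_j(\alpha_1/a,\dots,\alpha_{i-1}/a)$.

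---

This sample is enclosing: given a nonzero separator, consider the examples created for its first nonzero coefficient. In the next Lemma, it is essential that $\theta$ does not depend on the size of the circuit.

**Lemma 3** *Fix a compact bag $\mathcal B$, a finite set $\mathcal G$ of gates, $\delta>0$ and $B\ge1$. There is a rational $\theta\in(0,1)$ with the following property. Let $C$ be any circuit without inputs, made of $n$ gates from $\mathcal G$, whose $\delta$-runs at losses of $\mathcal B$ lie in $[-B,B]^n$. Add any $\theta^{n+1}$-light list of examples to $\mathcal S(C,\theta)$. Then for every $\psi\in\mathcal B$, the minimizer of $R_\psi$ has $a>0$, and $(\alpha_1/a,\dots,\alpha_n/a)$ is a $\delta$-run at $\psi$.*

**Proof:** Write $\alpha_0\doteq a$ and $R_\psi=\sum_{i=0}^n\theta^iP_i+P_{\rm light}$. Here $P_0=2\psi(a)+\psi(-a)$, and $P_i$ collects the examples of gate $i$, so $P_i$ depends only on $\alpha_0,\dots,\alpha_i$.

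Take $G\in\mathcal G$, $\psi\in\mathcal B$, arguments $\boldsymbol u$ with entries in $[-B,B]$, and $y=G(\psi,\boldsymbol u)\pm\delta$. By strict convexity,

$$\pm\sum_jp_jr_j\,\psi'\big(a(r_jy+\ell_j(\boldsymbol u))\big)$$

is positive at $a=a_\psi$. By compactness, there are $\eta>0$ and $0<\delta'<\frac12\min_{\mathcal B}a_\psi$ such that it is at least $\eta$ for all these choices whenever $|a-a_\psi|\le\delta'$. Decrease $\eta$ so that also $\pm P_0'(a_\psi\pm\delta')\ge\eta$ on $\mathcal B$.

Let $A\doteq2B\max_{\mathcal B}a_\psi$. Let $M$ bound, over $\psi\in\mathcal B$, both $|\psi'|$ on $[-A,A]$ and the partial derivatives of the $P_i$ on $[-A,A]^{n+1}$. Since $\mathcal G$ is finite, $M$ can be chosen independently of $C$. Take $\theta\le\min\{1/2,\eta/(4M)\}$.

Fix $\psi$. Map the box $|\xi_0|\le\delta'$, $|\xi_i|\le\delta$ ($1\le i\le n$) to separators by

$$a=a_\psi+\xi_0,\qquad y_i=G_i(\psi,y_1,\dots,y_{i-1})+\xi_i,\qquad\alpha_i=ay_i,\tag{3}$$

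where $G_i$ is gate $i$. This map is continuous, and $(y_i)$ is always a $\delta$-run. On the upper and lower faces of coordinate $i\ge0$, we have respectively

$$\pm\frac{\partial R_\psi}{\partial\alpha_i}\ \ge\ \eta\theta^i-M\sum_{j=i+1}^{n+1}\theta^j\ \ge\ \frac{\eta\theta^i}{2}.\tag{4}$$

By Poincaré–Miranda, $\nabla R_\psi$ vanishes at a point of the form (3). That point is the unique minimizer. $\square$

**Theorem 1** *Let $\mathcal B$ be a compact bag, $\mathcal S_0$ any sample on $d$ features, $f:\mathcal B\to\mathbb R^d$ any continuous invariant map, and $\epsilon>0$. There is an enclosing extension of $\mathcal S_0$ whose added examples are rational and carry at most a fraction $\epsilon$ of the weight, with the following property. For every $\psi\in\mathcal B$, the coefficients that the minimizer of $R_\psi$ gives to the $d$ original features are, up to a positive factor, within $\epsilon$ of $f(\psi)$ in the maximum norm.*

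**Proof:** Apply Lemma 2 with $k=0$ to approximate each coordinate of $f$ within $\epsilon/2$ by a rational circuit, and concatenate these $d$ circuits. Choose $\delta$ so that all $\delta$-runs are within $\epsilon/2$ of the exact run. Take $\theta$ from Lemma 3, and identify the features of the $d$ output gates with the original features.

Multiply the weights of $\mathcal S_0$ until it carries at least a fraction $1-\epsilon$ of the total. Multiply its vectors by a rational $\zeta>0$ small enough to make it $\theta^{n+1}$-light. Lemma 3 gives the claim for this sample. Dividing all vectors by $\zeta$ restores those of $\mathcal S_0$ and only rescales the minimizers. $\square$

**Corollary 1** *Let $\mathcal B$ be compact, $e:\mathcal B\to[0,1]$ continuous and invariant, and $\epsilon>0$. There is a sample with unit weights on which, for every $\psi\in\mathcal B$, the minimizer of $R_\psi$ has 0/1 risk within $\epsilon$ of $e(\psi)$.*

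**Proof:** Apply Theorem 1 with accuracy $\epsilon'$ to the examples $(1,-j/n)$, $1\le j\le n$, and to $f=(1-e,1)$. Up to a positive factor, example $j$ has margin within $2\epsilon'$ of $1-e(\psi)-j/n$. So the risk is $e(\psi)+O(\epsilon'+1/n)$. Take $\epsilon'$ small and $n$ large, then clear the denominators of the weights and repeat examples accordingly. $\square$

In particular, finitely many pairwise inequivalent losses can be ranked in any order, with any prescribed risks up to $\epsilon$. The logistic and Matsushita losses may both have risk below $1\%$ while their average has risk above $99\%$. Trends across losses, such as the benefit of more concave signatures observed in [17], must therefore come from properties of the data.

## 5 Tuning is vacuous or hard

Theorem 1 says nothing about the size of the sample. To control the size, we use Lemma 2 only for finitely many modules and then wire copies of them together.

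**Theorem 2** *Let $\mathcal B$ be a compact path-connected bag. If its members are all equivalent, they yield the same classifiers on every sample. Otherwise, both of the following hold.*

*(a) Fix $\epsilon\in(0,1/2)$. Given a rational enclosing sample, with entries and weights written in binary, it is NP-hard to distinguish tuned risk at most $\epsilon$ from tuned risk at least $1-\epsilon$.*

*(b) Suppose a learner, for every finitely supported distribution on $T$ features, returns with probability at least $0.99$ a classifier of any form whose true risk is at most the tuned risk of the distribution plus $\epsilon$. For large $T$ and small $\epsilon$, it needs $\Omega(T/\epsilon^2)$ independent examples. The constants depend only on $\mathcal B$.*

**Proof:** The first case was noted after Definition 1. In the second, take a path $t\mapsto\psi_t$ in $\mathcal B$ with inequivalent ends.

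*Reading the parameter.* Lemma 1(i) gives a continuous invariant function $s$ that is not constant along the path. It takes a single value on quadratic losses. After an affine change of $s$, we may assume that $s(\psi_t)$ covers $[-2,2]$ and that $|s|\ge3$ on quadratic losses.

We use the following elementary fact. If a continuous function on an interval takes two values $c<c'$, then on some closed subinterval it stays in $[c,c']$ and takes both values. Let $J$ be such a subinterval for $s(\psi_t)$ and $[-2,2]$. Let $w:\mathcal B\to[0,1]$ be a continuous function of $s$, equal to $1$ when $|s|\le2$ and to $0$ when $|s|\ge3$.

*Modules.* Choose continuous functions $\Phi$, with arguments in $[-3,3]$ and values in $[-2,2]$, as follows.

- FOLD satisfies $\Phi(\pm\frac12)=-2$ and $\Phi(\pm1)=2$.
- CLAUSE, for each of the eight sign patterns of three literals $\pm u_1,\pm u_2,\pm u_3$, equals $2$ if some literal is at least $\frac12$, and $-2$ if all are at most $0$.
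- AND equals $2$ if both arguments are at least $1$, and $-2$ if one is at most $-1$.

The *target* of each of these modules is $-2+w(\psi)(\Phi(\boldsymbol u)+2)$. It equals $\Phi$ along $J$. Wherever $\Phi=-2$, it equals $-2$ on the whole bag. One more module, SOURCE, has no inputs, and its target is $s(\psi)$ clipped to $[-2,2]$.

By Lemma 2, each target is approximated within $1/4$ by a rational circuit. Choose $\delta$ so that the $\delta$-runs of these finitely many circuits are within $1/4$ of their exact runs. Module outputs are then within $1/2$ of their targets, and so remain in $[-3,3]$. By induction, the $\delta$-runs of every acyclic network of modules are bounded by one constant $B$. Lemma 3 provides one $\theta$ for all such networks.

*Sweeping the cube.* Consider a network containing $x_1=\mathrm{SOURCE}$ and $x_{i+1}=\mathrm{FOLD}(x_i)$ for $i<n$. Form its sample, with any light examples that Lemma 3 allows. Let $x_i(t)$ be the corresponding coefficients of the minimizer for $\psi_t$, divided by $a$. They are continuous in $t$. We claim that

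$$\forall\,\boldsymbol b\in\{-1,1\}^n\ \ \exists\,t\in J:\quad b_ix_i(t)\ge\tfrac12\ \text{ for all }i.\tag{5}$$

Indeed, $x_1$ takes both values $\pm1$ on $J_1\doteq J$. Suppose $x_i$ takes both values $\pm1$ on $J_i$. Choose $J_{i+1}\subseteq J_i$ on which $b_ix_i$ stays in $[\frac12,1]$ and takes both end values. On $J_{i+1}$, the function $x_{i+1}$ takes a value at most $-\frac32$ and a value at least $\frac32$, so the induction continues. Any $t\in J_{n+1}$ satisfies (5).

*Part (a).* Take a 3-CNF formula on $n$ variables. Feed $x_1,\dots,x_n$ to one CLAUSE module per clause, and combine the results with AND modules. Let $\alpha_{\rm out}$ be the coefficient of the final output. Add one example of margin $\zeta\alpha_{\rm out}$ that carries at least a fraction $1-\epsilon$ of the weight, with $\zeta>0$ small enough for Lemma 3.

If the formula is satisfiable, apply (5) to a satisfying assignment. At the resulting $t$, every CLAUSE and every AND outputs at least $\frac32$. So $\alpha_{\rm out}>0$, and the risk is at most $\epsilon$.

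If it is unsatisfiable, take any $\psi\in\mathcal B$. The signs of the $x_i$, with zeros assigned arbitrarily, falsify some clause. All literals of that clause are at most $0$, so its module outputs at most $-\frac32$. This bound propagates through the AND modules. So $\alpha_{\rm out}<0$, and the risk is at least $1-\epsilon$.

The modules and $\theta$ are finite rational data depending only on $\mathcal B$. The numbers of features and examples, and the bit length of each number, are linear in the number of variables and clauses. The reduction thus runs in polynomial time.

*Part (b).* Use the sweeping network alone, with $n=\Omega(T)$, padded by further FOLD modules or single gates to reach $T$ features. Consider $n$ observations, the $i$-th having value $\zeta$ on the feature of $x_i$ and $0$ elsewhere. Let $D$ be any distribution on these observations and their labels. Add $D$ to the sample with a fraction $1-\epsilon$ of the weight. One $\zeta$ makes it light for every $D$.

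By (5), every labeling of the $n$ observations is produced by some loss of $\mathcal B$. So the tuned risk is at most $\mathrm{opt}+\epsilon$, where $\mathrm{opt}\le1/2$ is the Bayes risk of $D$. We can simulate the mixture from examples of $D$. The learner's output then has risk at most $(\mathrm{opt}+2\epsilon)/(1-\epsilon)\le\mathrm{opt}+5\epsilon$ on $D$. Agnostic learning of a class of VC dimension $n$ to excess risk $5\epsilon$, with confidence $0.99$, requires $\Omega(n/\epsilon^2)$ examples [1, Theorem 5.2]. $\square$

The bound in (b) is tight, since $O(T/\epsilon^2)$ examples suffice to compete with all linear separators [1]. Because the reduction in (a) uses linearly many features, the exponential time hypothesis [10] also excludes algorithms running in time $2^{o(T)}$ times a polynomial.

Table 1 gives examples. Its first two rows are the parametric families of [17], given by their signatures, which we recall in Section 6. Parameters range over nondegenerate compact intervals. In the nontrivial rows, inequivalence can be read from the growth or decay of the losses at $\pm\infty$.

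| Bag | Status |
|---|---|
| $\phi_\mu(p)=\mu+(1-\mu)\sqrt{p(1-p)}$, $0<\mu<1$ | vacuous: rescalings of Matsushita's loss |
| $\phi_\upsilon(p)=(p(1-p))^\upsilon$, $0<\upsilon<1$ | Theorems 2 and 3 |
| mixtures of the logistic loss with the exponential or Matsushita loss | Theorems 2 and 3 |
| $\lvert1-x\rvert^q$, $q>1$ | Theorem 2 |
| all balanced convex losses on $\mathbb R$ | Theorems 3 and 4 |

Table 1: some bags, and the results that apply to them.

## 6 Unit weights, balanced losses and regularization

A *signature* is a strictly concave function $\phi:[0,1]\to\mathbb R_+$ that is differentiable on $(0,1)$ and symmetric about $1/2$. Up to a positive factor, its balanced convex loss (BCL) [17] is

$$\psi_\phi(x)\doteq\sup_{0\le p\le1}\{\phi(p)-\phi(0)-px\}.\tag{6}$$

We consider the BCLs that are SCLs on all of $\mathbb R$. For $\phi_\upsilon$, the loss (6) is of order $x^{-\upsilon/(1-\upsilon)}$ as $x\to+\infty$.

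With such decay, long vectors act as inequality constraints. This removes the need for weights and gives exponential precision. We use it to iterate the tent map, whose many oscillations are also exploited in [22].

**Theorem 3** *Let $(\psi_t)_{t\in[0,1]}$ be a path of SCLs, not all equivalent. Suppose there are $C,c>0$ with $\psi_t(x)\le Cx^{-c}$ for all $t$ and $x\ge1$. Given positive integers $d,b,Q$, one can compute in time polynomial in $d,b,\log Q$ a list of $O(db)$ unit-weight examples on $O(db)$ features with the following property. Extend any $Q$-light sample on $d$ features by this list. Then for every $\boldsymbol v\in[-1,1]^d$ there is a $t$ such that the minimizer of $R_{\psi_t}$, restricted to the original features, is up to a positive factor within $3\cdot2^{-b}$ of $\boldsymbol v$ in the maximum norm.*

**Proof:** Take the path as the bag. Start from the sample of SOURCE, with its weights converted into a constant number of repetitions. Let $\beta_0$ be the coefficient of its output. On the box (3) of this sample, there are positive constants $a_0\le1\le A$ and $\eta_0$, independent of $t$, such that:

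- $a_0\le a\le A$ and $|\beta_0|\le A$;
- the signed derivatives in (4) are at least $\eta_0$.

Put $g\doteq-\psi_t'$. It is positive and strictly decreasing, and $xg(x)\le2\psi_t(x/2)$ for $x>0$. Choose $\Gamma\ge1$ with $1/\Gamma\le g\le\Gamma$ on $[-1,1]$ for all $t$. Fix a positive rational

$$\omega<\min\{1/(3A),\ 1/(10\Gamma^2),\ \eta_0/(8\Gamma)\}.$$

Let $n\doteq db$ and $\Delta\doteq a_02^{-n-b}$. By the decay assumption, there is an integer $L>2\Gamma^2$ of $O(n)$ bits such that $4\psi_t(L\Delta/2)/\Delta<\omega^n/(2\Gamma)$ for all $t$.

For $i=1,\dots,n$, add a feature with coefficient $\beta_i$, and three examples with margins

$$L(\beta_i+a-2\beta_{i-1}),\qquad L(\beta_i+a+2\beta_{i-1}),\qquad-\omega^i\beta_i.$$

The sample remains enclosing. Identify the original features with those of $\beta_b,\beta_{2b},\dots,\beta_{db}$. Multiply the original vectors by $\omega^{n+1}/Q$; a final rescaling of the whole sample undoes this.

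Define

$$s_i\doteq\beta_i+a-2|\beta_{i-1}|,\qquad\Lambda_i\doteq L\sum_{\pm}g\big(L(\beta_i+a\pm2\beta_{i-1})\big).$$

The function $\Lambda_i$ is continuous and strictly decreasing in $\beta_i$. When $s_i=0$, it is at least $L/\Gamma>2\Gamma$. When $s_i=\Delta$, it is at most $2Lg(L\Delta)<\omega^n/(2\Gamma)$. So, given the earlier coefficients, each value

$$\Lambda_i\in[\omega^i/(2\Gamma),\ 2\Gamma\omega^i]\tag{7}$$

determines $\beta_i$ continuously, and forces $0<s_i<\Delta$.

Consider the product of the box (3) and the intervals (7). On it, $|\beta_i|\le2|\beta_{i-1}|+A$, and hence $|\beta_i|\le3^iA$. The margins $-\omega^i\beta_i$ and those of the original examples therefore lie in $[-1,1]$. With $\Lambda_{n+1}\doteq0$, we get for $i\ge1$

$$\frac{\partial R_{\psi_t}}{\partial\beta_i}=-\Lambda_i+\omega^ig(-\omega^i\beta_i)+E_i,\qquad|E_i|\le2\Lambda_{i+1}+\Gamma\omega^{n+1}\le5\Gamma\omega^{i+1}<\frac{\omega^i}{2\Gamma}.$$

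This derivative is positive at the lower end of (7) and negative at the upper end. The new examples change each derivative in the coefficients of SOURCE by at most $2\sum_i\Lambda_i\le8\Gamma\omega<\eta_0$, so the signs in (4) persist. By Poincaré–Miranda, the minimizer comes from a point of the product box.

At the minimizer, put $y_i\doteq\beta_i/a$, and let $V(y)\doteq2|y|-1$. Then $|y_i-V(y_{i-1})|\le\Delta/a_0$. Since $V$ is $2$-Lipschitz, $|y_i-V^i(y_0)|\le2^{-b}$ for all $i\le n$. Moreover, $y_0$ is continuous in $t$ and within $1/2$ of the target of SOURCE, so it takes every value in $[-1,1]$.

The iterate $V^b$ maps each of the $2^b$ equal closed subintervals of $[-1,1]$ onto $[-1,1]$. Choosing preimages backwards from $v_d$ gives a $y_0\in[-1,1]$ with $|V^{jb}(y_0)-v_j|\le2^{1-b}$ for all $j$. This proves the Theorem. $\square$

The added examples depend on the data only through $d$ and $Q$. We combine this with the following result of Feldman *et al.* [7].

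(**H**) *Fix $\epsilon\in(0,1/4)$. Given a list of labeled points of $\{0,1\}^d$, it is NP-hard to distinguish the case where some monomial mislabels at most a fraction $\epsilon$ from the case where every affine halfspace mislabels at least a fraction $1/2-\epsilon$.*

**Corollary 2** *Let $\mathcal B$ be any bag, compact or not, that contains a path as in Theorem 3.*

*(i) Every unit-weight integer sample $\mathcal S_0$ has a unit-weight extension, computable in polynomial time, on which any minimizer attaining the tuned risk restricts to a linear separator of least 0/1 risk on $\mathcal S_0$.*

*(ii) For fixed $\epsilon\in(0,1/4)$, it is NP-hard on unit-weight samples to distinguish tuned risk at most $\epsilon$ from tuned risk at least $1/2-\epsilon$.*

*(iii) Suppose a learner returns, with high probability, a classifier of any form with true risk at most the tuned risk plus $\epsilon$, in time polynomial in $T$, $1/\epsilon$ and the bit length of the examples. Then halfspaces on the Boolean cube are agnostically learnable in polynomial time.*

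**Proof:** Let $Z\ge1$ bound the entries of $\mathcal S_0$ in absolute value. Apply Cramer's rule to the inequalities $\langle\boldsymbol v,\boldsymbol z_i\rangle\ge1$, over the examples that an optimal separator classifies correctly. After scaling, some $\boldsymbol v\in[-1,1]^d$ gives all these examples margin at least $(dZ)^{-d}$. Take the least $b$ with $3\cdot2^{-b}<(dZ)^{-d-1}$. By Theorem 3, some $\psi_t$ then classifies all of them correctly.

The number of added examples does not depend on $Q$. For (i), first repeat each example of $\mathcal S_0$ more times than this number. For (ii), start from (**H**) with parameter $\epsilon/2$, add a constant feature, and repeat examples until the added ones form at most a fraction $\epsilon/2$.

For (iii), let $\mathcal S_0$ be the unknown distribution on the cube, with a constant feature. Give it a total weight large enough that the added examples form at most a fraction $\epsilon$. They do not depend on the distribution, so the mixture can be simulated. Conclude as in Theorem 2(b), with $\mathrm{opt}$ the risk of the best halfspace. $\square$

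The conclusion of (iii) is false under Daniely's assumption on the hardness of refuting random XOR formulas [4].

These reductions rely on high sensitivity to the parameter, which a ridge penalty removes. Suppose the weights sum to one, $\|\boldsymbol z_i\|_2\le1$, and we minimize $R_\psi+\frac\lambda2\|\boldsymbol\alpha\|_2^2$. If two losses differ by at most $\delta$ everywhere, adding the two strong convexity inequalities shows that their minimizers are within $\sqrt{2\delta/\lambda}$ of each other.

So a $\lambda\gamma^2/2$-net of the bag, in the uniform norm, contains a loss whose 0/1 risk is at most the least fraction of margins not exceeding $\gamma$ achieved in the bag. For a bag that is Lipschitz in finitely many bounded parameters, the net has size polynomial in $1/\lambda$ and $1/\gamma$.

For the bag of all BCLs, even this relaxed task is hard. Our proof fits a loss to first-order conditions, as is done for utility functions in portfolio theory [6].

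**Theorem 4** *Let $\mathcal S_0$ be a unit-weight sample on $d$ features, $\lambda\ge0$, and $Q\ge\lambda+\sum_i\|\boldsymbol z_i\|_1$ a positive integer. One can add one feature and $d+2$ examples of weight $1$ or $4$ so that every $(1,\boldsymbol v)$ with $\boldsymbol v\in[-1,1]^d$ is the unique minimizer of $R_\psi+\frac\lambda2\|\boldsymbol\alpha\|_2^2$ for some BCL $\psi$ of the form (6). The added entries are rationals with numerators and denominators polynomial in $d$ and $Q$.*

**Proof:** Let $g:\mathbb R\to(0,1)$ be continuous, strictly decreasing and integrable at $+\infty$, with $g(x)+g(-x)=1$. Then $\psi(x)=\int_x^\infty g$ is the loss (6) of the signature $\phi(p)=\int_0^pg^{-1}$. It therefore suffices to construct $g$.

Let $\boldsymbol e_0$ be the unit vector of the new feature, and $\boldsymbol e_1,\dots,\boldsymbol e_d$ those of the original features. Put $K\doteq7Q(d+2)^2$ and $\bar g_j\doteq\frac13-\frac{j}{12(d+2)}$. Add the examples

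$$\boldsymbol x_j=K(3j\boldsymbol e_0+\boldsymbol e_j)\ \ (1\le j\le d),\qquad\boldsymbol x_{d+1}=3K(d+1)\boldsymbol e_0,\qquad\boldsymbol x_*=-\frac{32}7\sum_{j=1}^{d+1}\bar g_j\boldsymbol x_j.$$

Give $\boldsymbol x_*$ weight $1$ and the others weight $4$. At $\boldsymbol\alpha=(1,\boldsymbol v)$, their margins satisfy $K<m_1<\dots<m_{d+1}<-m_*$, while the margins of $\mathcal S_0$ lie in $[-K,K]$.

Set $g(x)=\frac12-\frac{x}{6K}$ on $[-K,K]$. This fixes the vector $\boldsymbol q\doteq\sum_ig(\langle\boldsymbol\alpha,\boldsymbol z_i\rangle)\boldsymbol z_i-\lambda\boldsymbol\alpha$, and $\|\boldsymbol q\|_\infty\le Q$. Set $g(-m_*)=1/8$ and $g(m_j)=\bar g_j+\delta_j$. Stationarity at $\boldsymbol\alpha$ then reads

$$4\sum_{j=1}^{d+1}\delta_j\boldsymbol x_j=-\boldsymbol q.$$

Coordinates $1,\dots,d$ determine $\delta_j$ for $j\le d$, with $|\delta_j|\le Q/(4K)$. Coordinate $0$ then determines $\delta_{d+1}$, with $|\delta_{d+1}|\le(d+1)Q/(4K)$. All these are smaller than $1/(24(d+2))$, so

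$$\tfrac13>g(m_1)>\dots>g(m_{d+1})>\tfrac14.$$

Interpolate linearly, continue beyond $-m_*$ with an exponential tail, and extend by symmetry. The resulting $g$ has the required properties. The $\boldsymbol x_j$ span $\mathbb R^{d+1}$, so the objective is strictly convex and $\boldsymbol\alpha$ is its unique minimizer. $\square$

**Corollary 3** *Fix $\epsilon\in(0,1/4)$. Consider samples in the unit ball with total weight one, where $1/\lambda$, $1/\gamma$ and all numerators and denominators are polynomially bounded. It is NP-hard to distinguish the following two cases:*

- *for some BCL (6), the regularized minimizer has margin above $\gamma$ on all but a fraction $\epsilon$ of the weight;*
- *every linear separator has 0/1 risk at least $1/2-\epsilon$.*

**Proof:** Take an instance of (**H**) with parameter $\epsilon/2$, and add a constant feature. Repeat its examples until those of Theorem 4 form at most a fraction $\epsilon/2$, and apply that Theorem with $\lambda=1$. A monomial is represented by coefficients in $[-1,1]$ with absolute margins at least $1/(2d+2)$, so we take $\gamma=1/(2d+3)$. Finally, divide the weights by their sum $W$, and the vectors by the least integer bound $Z$ on their norms. With $\lambda=1/(WZ^2)$, the margins of the minimizers are unchanged. $\square$

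## Conclusion

For exact unregularized minimizers, the classifier can depend on a strictly convex surrogate in an essentially arbitrary continuous way. On compact path-connected bags, tuning is either vacuous or NP-hard on weighted samples, and restricting the search to one parameter does not help.

These are worst-case results. They use auxiliary features and examples of very unequal norms, and they do not address ULS stopped after a few rounds, as in the experiments of [17]. They show that an efficient tuning guarantee must restrict the data, use a small finite bag, or relax the goal. A ridge penalty with a margin is one such relaxation: it suffices for bags that are Lipschitz in a fixed number of parameters, but not for all BCLs unless P = NP. Which natural conditions on the data make the full bag tractable remains open.

## References

[1] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

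[2] P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.*, 101, 2006.

[3] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

[4] A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

[5] G. Debreu. Excess demand functions. *J. Math. Economics*, 1, 1974.

[6] P. Dybvig and S. Ross. Portfolio efficient sets. *Econometrica*, 50, 1982.

[7] V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Computing*, 41, 2012.

[8] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Computational Geometry*, 3, 2012.

[9] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *ITCS*, 2022.

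[10] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 2001.

[11] A. Kalai and R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. In *COLT*, 2009.

[12] P. Kidger and T. Lyons. Universal approximation with deep narrow networks. In *COLT*, 2020.

[13] W. Kulpa. The Poincaré–Miranda theorem. *Amer. Math. Monthly*, 104, 1997.

[14] M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

[15] P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78, 2010.

[16] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *ICML*, 2012.

[17] R. Nock and F. Nielsen. On the efficient minimization of classification calibrated surrogates. In *NIPS*, 2008.

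[18] M. Reid and R. Williamson. Composite binary losses. *J. Machine Learning Research*, 11, 2010.

[19] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[20] D. Saari. A dictionary for voting paradoxes. *J. Economic Theory*, 48, 1989.

[21] N. Sugishita and M. Carvalho. Complexity of bilevel linear programming with a single upper-level variable. Preprint, 2025.

[22] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

[23] X. Xie and H. S. Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Computation*, 15, 2003.
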